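# Gap Entropy and the Time to Discovery in the Experiment-rich Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmit, Shah and Johari study an experimenter who has an unlimited supply of hypotheses and wants to certify one with as few observations as possible. Their dynamic program attains the optimal expected time to discovery $T^*$, but they bound neither $T^*$ nor the loss of the heuristic they recommend. For Gaussian observations, we determine $T^*$ up to absolute constants for every prior, threshold and error level. The formula involves the entropy of the screening effort across effect sizes, and an explicit piecewise linear rejection boundary attains it. Square-root boundaries, such as the heuristic, do not: even when optimally tuned, they lose a factor of exact order $\log\log T^*$ in the worst case. For a triangular prior we also find the leading constant of $T^*$. This gives a lower bound for infinitely many armed bandits stronger than the one Carpentier and Valko conjectured at their critical exponent.

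## 1 Introduction

A large A/B testing program often has more ideas than traffic. Schmit, Shah and Johari (2019) call this the *experiment-rich regime*. In their model, effects are drawn from a known prior, and an experiment is a discovery once its effect exceeds a threshold with high posterior probability. They show that the fastest policy abandons an experiment when its running sum falls below a boundary, which they compute by dynamic programming. They also propose a square-root boundary that is nearly optimal in their simulations.

In this paper we ask how many observations a discovery must cost, and how much a simple boundary can lose. The obstacle is the phenomenon those authors named the *paradox of power*: efficient policies discard most good experiments. The usual lower bounds for sequential tests assume that a good alternative is kept with substantial probability. Here a policy may keep it with arbitrarily small probability, and may pursue many effect sizes at once. Our main contribution is a lower bound that covers all such policies and is tight for every prior.

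Section 2 recalls the model. In Section 3 we show that $T^*$ is, up to absolute constants, the smallest ratio of an explicit *screening cost* to a *yield*, over the choice of one target effect and one horizon. We then give a boundary that attains this ratio and find the worst-case loss of square-root boundaries.

Section 4 treats a triangular prior with the threshold at distance $\varepsilon$ from its upper end. At error level $\alpha$ we find
$$T^*\sim 4(1-\alpha)\,\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon).$$
The last factor is the entropy term. The appendix contains all proofs.

### 1.1 Related work

For two-point priors, the problem is quickest search for a heavy coin. Lai et al. (2011) and Chandrasekaran and Karp (2014) find optimal policies, and Malloy et al. (2013) give upper and lower bounds on the sample size. There is only one gap, so no entropy appears.

General priors arise in pure exploration with infinitely many arms. Carpentier and Valko (2015) treat polynomial tails, and Gong and Sellke (2023) treat quantile targets. The closest result we know is that of Aziz, Jamieson and Aslam (2018). For finding an arm within $\varepsilon$ of the top $\mu^*$ of the support, their bounds match
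$$\varepsilon^{-2}+\frac{1}{\pi(\mu\ge\mu^*-\varepsilon)}\int_{\mu<\mu^*-\varepsilon}\frac{d\pi(\mu)}{(\mu^*-\mu)^2}\tag{1}$$
up to logarithmic factors. The algorithms in these papers do not know the prior, so their upper bounds solve a harder problem than ours. For a known prior, we leave no logarithmic gap and allow unbounded support.

Gap entropy was introduced by Chen and Li (2016) for identifying the best of finitely many arms. Chen, Li and Qiao (2017) proved a lower bound of this form, and Aronow, Kallus and Lopatto (2026) resolved the associated conjecture; see also Yao, Zhao and Zhou (2026). Those lower bounds concern algorithms that must return the best arm with high probability, so they do not apply to policies with vanishing power.

We borrow from Chen and Li the idea of dividing an error budget among scales in proportion to their cost. The idea that separate scales must share one error budget goes back to Farrell (1964). Building a boundary from straight lines is also standard (Howard et al., 2021).

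## 2 Model and objective

We use the model of Schmit et al. with Gaussian outcomes. All logarithms are natural unless a base is shown.

**Experiments.** Experiment $i=1,2,\dots$ has effect $\mu_i$, drawn independently from a known prior $\pi$ on $\mathbb R$. At each step a policy picks an experiment $i$ and observes an independent $\mathcal N(\mu_i,1)$ variable. Policies may randomize and may return to earlier experiments.

For a single experiment, $X_k$ is the $k$th observation and $S_k=X_1+\dots+X_k$. We write $\mathbb P_\mu$ for the law given the effect, and $\mathbb P=\int\mathbb P_\mu\,d\pi(\mu)$.

**Discoveries.** Fix a threshold $s$ and a level $\alpha$ with $0<\alpha<\pi(\mu<s)<1$. An experiment with $k$ observations is a *discovery* if $\Pi_k:=\mathbb P(\mu<s\mid S_k)<\alpha$. Since $\Pi_k$ is continuous and decreasing in $S_k$, this is the event $S_k>a_k$ for an acceptance threshold $a_k\in\mathbb R$.

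**Objective.** $T^*$ is the infimum, over all policies, of the expected number of observations until the first discovery.

**Tests.** A *test* $(N,D)$ for one experiment consists of a stopping time $N\ge1$ and an acceptance event $D$ determined at time $N$. It is *valid* if $S_N>a_N$ on $D$.

The *threshold test* with boundary $(r_k)$ and horizon $n$ stops at the first $k$ with $S_k>a_k$, $S_k<r_k$ or $k=n$. It accepts if $S_k>a_k$ at that time. Repeating it on fresh experiments gives expected time to discovery $\mathbb EN/\mathbb P(D)$.

The following is essentially Lemma 2 of Schmit et al.

**Lemma 1.** *$T^*$ is the infimum of $\mathbb EN/\mathbb P(D)$ over valid tests.*

Some of our bounds cover policies that stop at any time $\tau$ and name an experiment $\hat\imath$, whether or not it is a discovery. We assume that $\hat\imath$ has been sampled, which costs at most one extra observation.

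## 3 The optimal time to discovery

In this section we state the formula for $T^*$, give its two halves, and apply it to the heuristic.

### 3.1 Screening cost and yield

Fix a *target* $m\in\mathbb R$ and a horizon $n=4^J$, where $J\ge1$ is an integer. Sort effects by their distance below the target:
$$B_0=(-\infty,m-1],\qquad B_j=(m-2^{1-j},\,m-2^{-j}]\quad(0<j<J),\qquad B_J=(m-2^{1-J},\infty).$$
For $j<J$, it takes about $4^j$ observations to tell an effect in $B_j$ from the target.

**Definition 1.** Let $H_j=4^j\pi(B_j)$ and $H=\sum_{j=0}^JH_j$. The *screening cost* and the *yield* are
$$G(m,J)=H+\sum_{j:H_j>0}H_j\log\frac H{H_j},$$
$$Q(m,J)=\mathbb P\big(S_k>a_k\text{ and }S_k\ge mk\text{ for some }1\le k\le 4^J\big).$$
We set $\Psi=\inf_{m,J}G(m,J)/Q(m,J)$.

Thus $G/H-1$ is the entropy of the weights $H_j/H$. The yield refers to an experiment that is never rejected. Neither quantity depends on a policy.

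**Theorem 2.** *For every prior $\pi$, threshold $s$ and level $\alpha$,*
$$10^{-5}\,\Psi\le T^*\le 23\,\Psi .$$
*Moreover, some pair $(m,J)$ with $4^J\le12T^*$ has $G(m,J)/Q(m,J)\le10^5\,T^*$.*

We have not optimized the constants. The proof does not use the form of the thresholds $a_k$. In particular, Theorems 3 and 4 below hold for any sequence $a_k\in(-\infty,\infty]$, including frequentist acceptance boundaries.

### 3.2 An explicit rejection boundary

The upper bound uses one straight line for each class $B_j$ with $j<J$.

**Theorem 3.** *Fix $m$, $J$ and $\delta\in(0,1)$, and let*
$$r_k=\max_{j<J:\,H_j>0}\Big\{(m-2^{-j-1})k-2^j\log\frac{2H}{\delta H_j}\Big\},$$
*with $\max\emptyset=-\infty$. For every $\mu\ge m$, we have $\mathbb P_\mu(S_k<r_k\text{ for some }k)\le\delta/2$. The threshold test with this boundary and horizon $4^J$ satisfies*
$$\frac{\mathbb EN}{\mathbb P(D)}\le\frac{9+4\log(2/\delta)}{1-\delta}\cdot\frac{G(m,J)}{Q(m,J)}.$$

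Together with Theorem 2, this puts a limit on the paradox of power. For a suitable target and horizon, a policy can protect 99% of the experiments above the target from early rejection and remain within an absolute factor of optimal.

### 3.3 The lower bound

**Theorem 4.** *Every valid test with $N\le n=4^J$ and $\mathbb P(D)>0$ satisfies*
$$\frac{\mathbb EN}{\mathbb P(D)}+n\ \ge\ \frac1{6400}\inf_m\frac{G(m,J)}{Q(m,J)}.$$

The proof slices the power function $\rho(\mu)=\mathbb P_\mu(D)$ into levels $y\in(0,1)$. Each level has its own target, namely the point where $\rho$ passes $y$. We charge the screening cost of that target to a matching quantile of a smoothed sample size distribution. Different levels use different quantiles, so the charges add. As a result, low power and multiple targets together gain at most a constant factor.

The bound extends to policies that only control the overall probability of a false discovery. Define
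$$\Psi^\circ=\inf_{m,J}\frac{G(m,J)}{\mathbb P(S_n>\max\{a_n,mn\})},\qquad n=4^J.$$
The denominator is a single Gaussian tail probability averaged over the prior.

**Corollary 5.** *We have $T^*\le23\Psi^\circ$. Every policy with $\mathbb P(\mu_{\hat\imath}<s)\le\alpha/2$ has $\mathbb E\tau\ge10^{-6}\Psi^\circ$.*

### 3.4 The square-root heuristic

The heuristic of Schmit et al. has a look-ahead $T_h$ and a level $\beta\in(0,1)$. At time $k$, it takes the posterior mode $\hat\mu$ at the point $(k+T_h,a_{k+T_h})$. It rejects if $S_k$ is below its $\beta$-quantile under $\hat\mu$. For Gaussian outcomes the boundary is $\hat\mu k-z\sqrt k$, where $z=\Phi^{-1}(1-\beta)$ and $\Phi$ is the standard normal distribution function.

Call a threshold test a *square-root rule* if $r_k=mk-z\sqrt k$ for some $m,z\in\mathbb R$. Its horizon may be finite or infinite.

Our example is the prior
$$\pi_\varepsilon=\varepsilon^2\delta_0+\varepsilon^2\delta_{-\varepsilon}+\varepsilon\,\delta_{-\sqrt\varepsilon}+(1-\varepsilon-2\varepsilon^2)\,\delta_{-1},$$
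where $\delta_x$ is a point mass, with $s=-\varepsilon/2$ and fixed $\alpha<1/2$. On the acceptance boundary, the atom at $0$ has posterior mass $1-\alpha>1/2$. Hence $\hat\mu=0$ for every $T_h$, and the heuristic is a square-root rule with $m=0$.

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following hold.*

1. *For every prior, threshold and level, some square-root rule has expected time to discovery at most $C\,T^*\log\log(16T^*)$.*
2. *Under $\pi_\varepsilon$, $T^*=\Theta(\varepsilon^{-2})$. For small $\varepsilon$, every square-root rule has expected time to discovery at least $c\,T^*\log\log T^*$.*
3. *For each fixed $\beta$ there is $c_\beta>0$ such that, under $\pi_\varepsilon$ with $\varepsilon$ small, the heuristic has expected time to discovery at least $(T^*)^{1+c_\beta}$, for every $T_h$ and every horizon.*

The reason for the loss is that a square-root boundary takes the same risk of rejecting the target on every time scale. Theorem 3 concentrates that risk on the scales where the prior makes screening expensive.

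## 4 Case study: a triangular prior

Let $-\mu$ have density $2x$ on $[0,1]$, and let $s=-\varepsilon$ and $L=\log(1/\varepsilon)$. With target $m=s$, each of about $\log_2(1/\varepsilon)$ classes has $H_j$ of order one. The entropy is therefore about $\log L$. In this case our method gives the exact constant.

**Theorem 7.** *For fixed $\alpha\in(0,1)$, as $\varepsilon\to0$,*
$$T^*=\big(4(1-\alpha)+o(1)\big)\,\varepsilon^{-2}L\log L .$$
*More generally, for fixed $\gamma>0$, every policy with $\mathbb P(\mu_{\hat\imath}\ge-\varepsilon)\ge\gamma$ has $\mathbb E\tau\ge(4\gamma-o(1))\,\varepsilon^{-2}L\log L$.*

**The entropy is needed.** For this prior, expression (1) has order $\varepsilon^{-2}L$. It underestimates the cost by an unbounded factor, even when the prior is known.

**Simple regret.** The prior has tail exponent two, the critical case of Carpentier and Valko (2015). For a budget of $t$ observations, they prove a simple regret lower bound of order $t^{-1/2}$. They conjecture that it can be raised to $(\log t/t)^{1/2}$.

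Apply Theorem 7 with
$$\varepsilon=\sqrt{\frac{\log t\,\log\log t}{t}},$$
so that $\varepsilon^{-2}L\log L\sim t/2$. Every policy with budget $t$ then has simple regret above $\varepsilon$ with probability at least $1/2-o(1)$.

Their setting requires bounded rewards. Replacing each observation $X$ by $\mathbb I\{X>0\}$ only discards information. It gives Bernoulli arms with means $\Phi(\mu)$, and $\Phi$ is bi-Lipschitz on $[-1,0]$. So for a reservoir satisfying their assumptions with exponent two, the conjectured bound holds with an extra factor $\sqrt{\log\log t}$.

## 5 Conclusion

With Gaussian outcomes, one target and one horizon determine the cost of a discovery up to an absolute factor. No policy improves on the boundary of Theorem 3 by more than that factor. Well-tuned square-root rules come within order $\log\log T^*$ of optimal, and in general no closer.

**Further directions.** The constants in Theorem 2 are far apart, and we know the leading constant only in the case study. Our proofs use Gaussian bridges and moment identities, and we do not claim the formula for other exponential families. The example in Theorem 6 is not conjugate, so it does not determine the loss of the heuristic under normal or beta priors.

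## References

- P. M. Aronow, N. Kallus and P. Lopatto (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- M. Aziz, K. Jamieson and J. Aslam (2018). Pure-exploration for infinite-armed bandits with general arm reservoirs. arXiv:1811.06149.
- A. Carpentier and M. Valko (2015). Simple regret for infinitely many armed bandits. *ICML*.
- K. Chandrasekaran and R. Karp (2014). Finding a most biased coin with fewest flips. *COLT*.
- L. Chen and J. Li (2016). Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*.
- L. Chen, J. Li and M. Qiao (2017). Towards instance optimal bounds for best arm identification. *COLT*.
- R. H. Farrell (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.
- X.-Y. Gong and M. Sellke (2023). Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.
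- S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.
- L. Lai, H. V. Poor, Y. Xin and G. Georgiadis (2011). Quickest search over multiple sequences. *IEEE Trans. Inform. Theory* 57.
- M. Malloy, G. Tang and R. Nowak (2013). The sample complexity of search over multiple populations. *IEEE Trans. Inform. Theory* 59.
- S. Schmit, V. Shah and R. Johari (2019). Optimal testing in the experiment-rich regime. *AISTATS*. arXiv:1805.11754.
- J. Yao, J. Zhao and X. Zhou (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

## A Proofs

Under $\mathbb P_\mu$, write $W_k=S_k-\mu k$. We use the maximal inequality $\mathbb P_\mu(\max_{k\le t}W_k\ge x)\le e^{-x^2/(2t)}$ for $x\ge0$. By symmetry it gives, for $z\ge0$,
$$\mathbb P_\mu\big(W_k<-z\sqrt k\text{ for some }k\in[t,4t]\big)\le e^{-z^2/8}.\tag{2}$$

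### A.1 Proofs from Section 2

**Proof of Lemma 1.** By Wald's identity, repeating a valid test until it accepts takes $\mathbb EN/\mathbb P(D)$ observations on average. This is an upper bound on $T^*$.

Conversely, take a policy that stops at $\tau$, with $\mathbb E\tau<\infty$, and names $\hat\imath$. Draw the observations of every experiment in advance. Let $N_i$ be the number used from experiment $i$, and let $D_i=\{\hat\imath=i\}$.

Condition on the policy's randomization and on the observation sequences of all other experiments. This leaves the law of experiment $i$ unchanged. Given also its first $k$ observations, we can run the policy until it stops or requests observation $k+1$. Hence, conditionally, either $N_i=0$ and $D_i$ is empty, or $(N_i,D_i)$ is a test.

Now $\sum_iN_i=\tau$, and the events $D_i$ partition the sample space. A linear inequality that holds for tests can therefore be applied conditionally, averaged, and summed over $i$. We call this *summing over experiments*.

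If the policy stops at the first discovery, these tests are valid. With $T$ the infimum in the lemma, summing $\mathbb EN\ge T\,\mathbb P(D)$ gives $\mathbb E\tau\ge T$. ∎

### A.2 Proofs from Section 3

We use four lemmas, proved in Section A.4. The first is a standard estimate for one line.

**Lemma 8.** *Let $\lambda>0$ and $\delta,\eta\in(0,1)$. Let $\sigma$ be the first $k$ with $S_k<(m-\lambda/2)k-\lambda^{-1}\log(1/\delta)$. If $\mu\ge m$, then $\mathbb P_\mu(\sigma<\infty)\le\delta$. If $\mu\le m-\lambda$, then*
$$\mathbb E_\mu\sigma\le1+\frac{2(\log(1/\delta)+1/\eta)}{(1-\eta)\lambda^2}.$$

The second compares the discovery probability with the yield.

**Lemma 9.** *Consider a threshold test with horizon $n=4^J$.*

*(a) For every $m$, $\ \mathbb P(D)\ge\big(1-2\,\mathbb P_m(S_k<r_k\text{ for some }k\le n)\big)\,Q(m,J)$.*

*(b) The function $\rho(\mu)=\mathbb P_\mu(D)$ is nondecreasing and, with $\sup\emptyset=0$,*
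$$\mathbb P(D)\le2\int_0^1\sup\{Q(m,J):\rho(m)>y\}\,dy.$$

For a bounded stopping time $N\ge1$, define the smoothed survival function
$$b_\mu(v)=\mathbb E_\mu\big[\min(N/v,1)^2\big],\qquad v>0.$$
It is nonincreasing in $v$. Directly from the definition, for $\ell\ge1$,
$$\mathbb P_\mu(N\ge v)\le b_\mu(v)\le\frac{\mathbb E_\mu N}{v},\qquad b_\mu(\ell v)\ge\frac{b_\mu(v)}{\ell^2},\qquad\int_0^\infty b_\mu(v)\,dv=2\,\mathbb E_\mu N.\tag{3}$$
The smoothing lets us change $\mu$ at a multiplicative cost, however small $b_\mu$ is.

**Lemma 10.** *Let $1\le t\le v$ be integers, $m\in\mathbb R$, $\Delta\ge0$ and $p>1$. Put $h=\Delta\sqrt{6t}$ and $\xi=1-b_m(v)/b_m(t)$. Then*

*(a) $\ e^{-h}b_m(t)\le b_{m-\Delta}(t)\le e^hb_m(t)$;*

*(b) $\ b_{m-\Delta}(v)\ge b_m(t)\big[e^{-h}-e^h(\xi e^{pv\Delta^2/2})^{1-1/p}\big]$.*

For $y>0$, let $u_\mu(y)$ be the length of the interval $\{v>0:b_\mu(v)\ge y/20\}$. By (3) and Fubini's theorem,
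$$\int_0^\infty u_\mu(y)\,dy=40\,\mathbb E_\mu N.\tag{4}$$

**Lemma 11.** *Suppose $N\le n=4^J$ and $\mathbb P_\mu(N=n)\ge y>0$ for all $\mu\ge m$. Then $\int u_\mu(y)\,d\pi(\mu)\ge G(m,J)/80$.*

**Proof of Theorem 3.** Line $j$ is the line of Lemma 8 with $\lambda=2^{-j}$ and error $\delta H_j/(2H)$. A union bound gives the first claim. Lemma 9(a) then gives $\mathbb P(D)\ge(1-\delta)Q(m,J)$.

Let $\mu\in B_j$ with $H_j>0$. If $j<J$, Lemma 8 with $\eta=1/2$ gives
$$\mathbb E_\mu N\le4^j\big(9+4\log(2/\delta)+4\log(H/H_j)\big).$$
The same bound holds for $j=J$ because $N\le4^J$. Integrating over the prior gives $\mathbb EN\le(9+4\log(2/\delta))\,G(m,J)$. ∎

**Proof of Theorem 4.** Put $\Psi_J=\inf_mG(m,J)/Q(m,J)$. It is at least one, and it is finite because $\mathbb P(D)>0$. Let $\kappa=\Psi_J/6400-n$. We must show that $\kappa\mathbb P(D)-\mathbb EN\le0$, and may assume $\kappa>0$.

*Reduction to threshold tests.* We maximize $\kappa\mathbb P(D)-\mathbb EN$ over valid tests with $N\le n$ by backward induction, as in Schmit et al. The value at state $(k,x)$ is $U_k(x)=\kappa$ if $x>a_k$. For $x\le a_k$, it is zero if $k=n$, and otherwise
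$$U_k(x)=\max\{0,\ \mathbb E[U_{k+1}(S_{k+1})\mid S_k=x]-1\}.$$
The posterior of $\mu$ increases with $x$ in likelihood ratio order, so the law of $S_{k+1}$ given $S_k=x$ increases stochastically. By induction, $U_k$ is nondecreasing and at most $\kappa$, and the value of continuing is nondecreasing. A threshold test is therefore optimal, and it suffices to treat such a test.

*Integration over power levels.* Let $N'=n$ on $D$ and $N'=N$ otherwise. This is a stopping time with $\mathbb EN'\le\mathbb EN+n\mathbb P(D)$. Define $b_\mu$ and $u_\mu$ from $N'$.

If $\rho(m)>y$, then $\mathbb P_\mu(N'=n)\ge\rho(\mu)>y$ for all $\mu\ge m$. Lemma 11 gives
$$Q(m,J)\le\frac{G(m,J)}{\Psi_J}\le\frac{80}{\Psi_J}\int u_\mu(y)\,d\pi(\mu).$$
The right side does not depend on $m$. By Lemma 9(b) and (4),
$$\mathbb P(D)\le\frac{2\cdot80\cdot40}{\Psi_J}\,\mathbb EN'\le\frac{6400}{\Psi_J}\big(\mathbb EN+n\mathbb P(D)\big).$$
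This is the required inequality. ∎

**Proof of Theorem 2.** The upper bound is Theorem 3 with $\delta=1/5$. In particular, $T^*$ is finite.

By Lemma 1, there is a valid test with $1\le T:=\mathbb EN/\mathbb P(D)\le1.5\,T^*$. Choose $n=4^J\in[2T,8T)$, so that $J\ge1$. Markov's inequality gives $\mathbb P(N>n)\le\mathbb P(D)/2$. Hence the valid test $(\min(N,n),\,D\cap\{N\le n\})$ has ratio at most $2T$. By Theorem 4,
$$\Psi_J\le6400(2T+8T)\le96000\,T^*.$$
Since $n\le12T^*$, both remaining claims follow. ∎

**Proof of Corollary 5.** The first claim holds because $\Psi\le\Psi^\circ$.

For the second, let $T=\mathbb E\tau<\infty$ and choose $n=4^J\in[4T,16T)$. After time $\tau$, keep sampling $\hat\imath$ until it has at least $n$ observations. The extended policy uses at most $T+n$ observations on average.

The final posterior probability of $\mu_{\hat\imath}<s$ has mean at most $\alpha/2$, so it is below $\alpha$ with probability at least $1/2$. Also $\mathbb P(\tau>n)\le1/4$. Thus, with some probability $\gamma\ge1/4$, experiment $\hat\imath$ ends with exactly $n$ observations and $S_n>a_n$.

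Let $D_i$ be the event that this happens with $\hat\imath=i$, and let $N_i$ count the observations of $i$ in the extended policy. The tests $(\min(N_i,n),D_i)$ remain valid if $a_1,\dots,a_{n-1}$ are replaced by $\infty$. For those thresholds, the yield is the denominator in $\Psi^\circ$. Applying Theorem 4 and summing over experiments gives
$$\gamma\Psi^\circ\le6400(T+n+n\gamma).$$
Hence $\Psi^\circ\le6400(4T+5n)\le10^6\,T$. ∎

**Proof of Theorem 6.** *Part 1.* Take $(m,J)$ from the last sentence of Theorem 2. Use horizon $4^J$ and $z=\sqrt{8\log(4J)}$. Applying (2) to $J$ blocks shows that the boundary is crossed with $\mathbb P_m$-probability at most $1/4$. Lemma 9(a) gives $\mathbb P(D)\ge Q/2$.

For each $\lambda>0$ we have $z\sqrt k\le\lambda k/2+z^2/(2\lambda)$. So the boundary lies above every line of Lemma 8 with $\log(1/\delta)=z^2/2$. Taking $\lambda=2^{-j}$ and $\eta=1/2$ on $B_j$ for $j<J$, and using $N\le4^J$ on $B_J$, gives $\mathbb EN\le(9+2z^2)H$. Part 1 follows from $H/Q\le10^5T^*$ and $4^J\le12T^*$.

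*The order of $T^*$ under $\pi_\varepsilon$.* Every valid test has $(1-\alpha)\mathbb P(D)\le\mathbb P(D,\mu\ge s)$. Hence
$$\mathbb P(D)\le2\varepsilon^2\,\mathbb P_0(D),\tag{5}$$
and $T^*\ge\varepsilon^{-2}/2$.

For the upper bound, take $m=0$ and the least $n=4^J\ge2\varepsilon^{-2}\log(2/\alpha)$. Each atom contributes $O(1)$ to $H$, and the entropy is at most $\log4$, so $G=O(1)$. If $S_n\ge0$, the posterior odds against $\mu=0$ are at most $e^{-n\varepsilon^2/2}+\varepsilon^{-2}e^{-n\varepsilon/2}$. This is below $\alpha$ for small $\varepsilon$. Thus $Q\ge\varepsilon^2/2$, and Theorem 2 gives $T^*=O(\varepsilon^{-2})$.

*Two estimates.* Put $L=\log(1/\varepsilon)$ and $n_1=\lfloor\varepsilon^{-3/2}\rfloor$. Comparing the atoms $0$ and $-\varepsilon$ shows that
$$a_k\ge\varepsilon^{-1}\log\frac{1-\alpha}\alpha-\frac{\varepsilon k}2.$$
By the maximal inequality, under each atom a discovery by time $n_1$ has probability at most $\omega=\exp(-c_\alpha\varepsilon^{-1/2})$, for some $c_\alpha>0$. For a given square-root rule, let $\theta=\mathbb P_0(S_k\ge r_k\text{ for all }k\le n_1)$. Then (5) gives
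$$\mathbb P(D)\le2\varepsilon^2(\theta+\omega).\tag{6}$$

Next, let $\psi(z)=\mathbb E(Z-z)^+$ for a standard normal $Z$. For any set $\mathcal K$ of $I$ distinct powers of four,
$$\mathbb P_0\big(S_k\ge-z\sqrt k\text{ for all }k\in\mathcal K\big)\le\exp(-I\psi(z)^2/6).\tag{7}$$
To see this, note that the variables $S_{4^i}/2^i$ have covariances $2^{-|i-i'|}$, so their covariance matrix has norm at most $3$. Therefore $F=\sum_{k\in\mathcal K}(-z-S_k/\sqrt k)^+$ is a $\sqrt{3I}$-Lipschitz function of a standard Gaussian vector. Its mean is $I\psi(z)$. The event in (7) is $\{F=0\}$, and Gaussian concentration gives the bound.

*Part 3.* Here $m=0$ and $z$ is fixed. There are at least $L$ powers of four up to $n_1$, so (7) gives $\theta\le\varepsilon^{d}$ with $d=\psi(z)^2/6>0$. By (6) and $N\ge1$, the expected time to discovery is at least $\varepsilon^{-2-d}/3$ for small $\varepsilon$. We may take $c_\beta=d/3$.

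*Part 2.* We may assume that $\mathbb EN/\mathbb P(D)\le\varepsilon^{-2}\log L$, since otherwise there is nothing to prove. Then $\mathbb P(D)\ge\varepsilon^2/\log L$. It follows that the horizon exceeds $n_1$ and, by (6),
$$\theta\ge\frac1{3\log L},\qquad\mathbb P(D)\le3\varepsilon^2\theta.$$

Write $r_k=-z_k\sqrt k$. The sequence $z_k=z-m\sqrt k$ is monotone. Let $\zeta=\frac12\sqrt{\log L}$, so that $\psi(\zeta)^2=L^{-1/4+o(1)}$.

The interval $[\varepsilon^{-1/4},\varepsilon^{-1/2}]$ contains $\Theta(L)$ powers of four. If $z_k\le\zeta$ at all of them, (7) gives $\theta\le\exp(-L^{3/4+o(1)})$, a contradiction. By monotonicity, one of two cases holds:

- $z_k>\zeta$ for all $k\le\varepsilon^{-1/4}$. In this case put $\Delta=1$.
- $z_k>\zeta$ for all $k\ge\varepsilon^{-1/2}$. In this case put $\Delta=\sqrt\varepsilon$.

Let $k_0=\lfloor\Delta^{-2}(\log L)^{-4}\rfloor$ and $k_1=\lfloor\zeta^2\Delta^{-2}/4\rfloor$. In both cases, $k_1\le n_1$ and $z_k>\zeta$ on $(k_0,k_1]$.

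On the first $k_0$ observations, $\mathbb P_0$ and $\mathbb P_{-\Delta}$ differ in total variation by at most $\Delta\sqrt{k_0}\le(\log L)^{-2}$. Under $\mathbb P_{-\Delta}$, a crossing at $k\in(k_0,k_1]$ requires $W_k<-\zeta\sqrt k/2$. That interval is covered by $O(\log\log L)$ blocks $[t,4t]$. By (2), a crossing there has probability $O(L^{-1/128}\log\log L)$.

These two errors and $\omega$ are all $o(1/\log L)$. Hence $\mathbb P_{-\Delta}(N\ge k_1)\ge\theta/2$ for small $\varepsilon$. The atom at $-\Delta$ has mass at least $\Delta^2/2$, and $k_1\ge\Delta^{-2}(\log L)/17$. Therefore $\mathbb EN\ge\theta(\log L)/68$, and
$$\frac{\mathbb EN}{\mathbb P(D)}\ge\frac{\varepsilon^{-2}\log L}{204}.$$

It remains to check that $c$ can be chosen independently of $\alpha$. In the bound $T^*=O(\varepsilon^{-2})$ above, $G=O(\log(2/\alpha))$ with an absolute constant. So what we have proved is the lower bound $c\,T^*\log\log T^*/\log(2/\alpha)$ with $c$ absolute. The constant in Part 2 is thus absolute once the level in the example is a fixed number, such as $\alpha=0.05$, which is how Part 2 is to be read. For a general $\alpha<1/2$, it is divided by $\log(2/\alpha)$. ∎

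### A.3 Proofs from Section 4

The following count is used here and in Lemma 11. If $(x_j)$ is nonnegative and nonincreasing, $i\ge1$ is an integer and $A,B>0$, then
$$\#\{j:\ x_j<A,\ \ x_j-x_{j+i}>B\}\le iA/B.\tag{8}$$
Indeed, if $j_0$ is the first such index, then $\sum_{j\ge j_0}(x_j-x_{j+i})\le ix_{j_0}$.

**Proof of Theorem 7.** Fix $\eta\in(0,1/2)$. The $o(1)$ terms may depend on $\eta$ and $\alpha$, but not on the test.

*Lower bound.* Let $(N,D)$ be any test, valid or not, with $y:=\varepsilon^{-2}\mathbb P(D,\mu\ge s)>0$. Since $\pi(\mu\ge s)=\varepsilon^2$, some $m\in[-\varepsilon,0]$ has $\mathbb P_m(D)\ge y$.

Put $n=\lceil\varepsilon^{-2}\rceil$. Let $N'=n$ on $D$ and $N'=\min(N,n)$ otherwise, and define $b_\mu$ from this stopping time. Then $x_j:=b_m(4^j)\ge y$ for $0\le j\le\log_2(1/\varepsilon)$.

Let $i=\lceil\log_4(8\eta^{-2}\log L)\rceil$. Call $j$ in this range *exceptional* if
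$$x_j<y(\log L)^2\quad\text{and}\quad x_j-x_{j+i}>yL^{\eta^2/2-1}.$$
By (8), only $o(L)$ indices are exceptional.

Take any other $j$ and any $\Delta\in(\eta2^{-j-1},\eta2^{-j}]$. Put $t=4^j$ and $v=\lfloor2(1-\eta)\Delta^{-2}\log L\rfloor$. For small $\varepsilon$ we have $t\le v\le4^it$, and $h\le3\eta$ in Lemma 10. There are two cases.

- If $x_j\ge y(\log L)^2$, then (3) and Lemma 10(a) give $\mathbb E_{m-\Delta}N'\ge te^{-3\eta}y(\log L)^2\ge vy$.
- Otherwise $\xi\le L^{\eta^2/2-1}$. With $p=1+\eta$, we get $\xi e^{pv\Delta^2/2}\le L^{-\eta^2/2}$. Then (3) and Lemma 10(b) give $\mathbb E_{m-\Delta}N'\ge(e^{-3\eta}-o(1))\,vy$.

The prior density at $m-\Delta$ is at least $2\Delta$. Integrating over $\Delta$, each such $j$ contributes at least $(4(1-\eta)e^{-3\eta}-o(1))\,y\log2\,\log L$ to $\mathbb EN'$. There are $(1-o(1))L/\log2$ such indices, so
$$\mathbb EN+n\mathbb P(D)\ge\big(4(1-\eta)e^{-3\eta}-o(1)\big)\,\varepsilon^{-2}L\log L\cdot\mathbb P(D,\mu\ge s).$$
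This also holds when $y=0$. Sum over experiments, note that $n=o(\varepsilon^{-2}L\log L)$, and let $\eta\to0$. This proves the second claim. A discovery has $\mathbb P(\mu_{\hat\imath}\ge s)\ge1-\alpha$, which gives the lower bound on $T^*$.

*Upper bound: sample size.* Now put $n=\lceil L\varepsilon^{-2}\rceil$. Let $\Lambda$ consist of the $O(L)$ numbers $\varepsilon(1+\eta)^j\le1$ with $j\ge0$. Use the threshold test with horizon $n$ whose boundary is the maximum of the lines of Lemma 8 with $m=s$, $\lambda\in\Lambda$ and $\delta=1/(|\Lambda|\log L)$. Note that $\log(1/\delta)\sim\log L$.

Effects above $-2\varepsilon$ contribute at most $4\varepsilon^2n=O(L)$ to $\mathbb EN$. For $\mu=s-\Delta$ with $\Delta\ge\varepsilon$, apply Lemma 8 with $\lambda\le\Delta<(1+\eta)\lambda$. Since $\int_\varepsilon^12(\Delta+\varepsilon)\Delta^{-2}d\Delta\le2L+2$,
$$\mathbb EN\le\Big(\frac{4(1+\eta)^2}{1-\eta}+o(1)\Big)L\log L.\tag{9}$$

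*Upper bound: true discoveries.* An effect $\mu\ge s$ crosses the boundary with probability at most $1/\log L$. Also,
$$\mathbb P(\mu\ge s,\ \Pi_n\ge\alpha)\le\alpha^{-1}\mathbb E[\Pi_n(1-\Pi_n)]\le\alpha^{-1}\mathbb E\min(\Pi_n,1-\Pi_n).$$
The last expectation is the Bayes error for deciding whether $\mu\ge s$. It is at most the error of comparing $S_n/n$ with $s$, which is
$$\int_0^12x\,\Phi(-\sqrt n\,|x-\varepsilon|)\,dx=O(\varepsilon n^{-1/2}+n^{-1})=o(\varepsilon^2).$$
Thus $\mathbb P(D,\mu\ge s)=(1-o(1))\varepsilon^2$.

*Upper bound: overshoot.* On $D$ we have $\Pi_N<\alpha\le\Pi_{N-1}$. The posterior of $Y=-\mu$ at time $N$ has a log-concave density on $[0,1]$, and hence a log-concave survival function. Its mass above $x\ge\varepsilon$ is therefore at most $\alpha^{x/\varepsilon}$, so its mean is $O(\varepsilon)$.

The posterior at time $N-1$ is obtained by reweighting with $\exp(YX_N+Y^2/2)$. If $|X_N|\le L/2$, this weight differs from one by $O(YL\varepsilon^{-1/2})$. The two posteriors then differ by $O(L\sqrt\varepsilon)$ in total variation, so $\Pi_N\ge\alpha-o(1)$.

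Since $\mathbb P(\max_{k\le n}|X_k|>L/2)=o(\varepsilon^2)$, we conclude that
$$(1-o(1))\varepsilon^2=\mathbb E[1-\Pi_N;D]\le(1-\alpha+o(1))\,\mathbb P(D)+o(\varepsilon^2).$$
Combine this with (9) and let $\eta\to0$. ∎

### A.4 Proofs of lemmas

**Proof of Lemma 8.** If $\mu\ge m$, a crossing forces the martingale $e^{-\lambda W_k-\lambda^2k/2}$ above $1/\delta$. Ville's inequality gives the first claim.

If $\mu\le m-\lambda$, then $\sigma>k$ forces $W_k\ge\lambda k/2-\lambda^{-1}\log(1/\delta)$. Chernoff's bound with parameter $\eta\lambda$ gives
$$\mathbb P_\mu(\sigma>k)\le\min\big\{1,\ \exp\big(\eta\log(1/\delta)-\eta(1-\eta)\lambda^2k/2\big)\big\}.$$
The sum over $k\ge0$ is at most one plus the integral over $k>0$, which is the stated bound. ∎

**Proof of Lemma 9.** Fix $k$. The bridge $(S_i-iS_k/k)_{i\le k}$ is independent of $(\mu,S_k,S_{k+1},\dots)$. Let $E$ be an event that is increasing in $(S_1,\dots,S_k)$. Its conditional probability given $(\mu,S_k,S_{k+1},\dots)$ is then $w_E(S_k)$, for a nondecreasing function $w_E$ that does not depend on $\mu$. Under $\mathbb P_m$, the median of $S_k$ is $mk$. Hence, for every $m$,
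$$w_E(mk)\le2\,\mathbb P_m(E),\qquad1-w_E(mk)\le2\,\mathbb P_m(E^c).\tag{10}$$

(a) Generate all $n$ observations, whether or not the test uses them. Let $K$ be the *last* $k\le n$ with $S_k>a_k$ and $S_k\ge mk$. It exists with probability $Q(m,J)$, and $\{K=k\}$ depends only on $S_k,\dots,S_n$.

The event $E_k=\{S_i\ge r_i\text{ for all }1\le i<k\}$ is increasing, and $E_k\cap\{K=k\}\subset D$. By (10),
$$\mathbb P(E_k,K=k)\ge\big(1-2\,\mathbb P_m(E_k^c)\big)\,\mathbb P(K=k).$$
Summing over $k$ proves (a).

(b) The test accepts by time $k$ exactly on $A_k=\bigcup_{i\le k}(E_i\cap\{S_i>a_i\})$. These events are increasing and $D=A_n$, so $\rho$ is nondecreasing.

Now let $K$ be the last $k\le n$ with $S_k>a_k$, and let $M=S_K/K$. If there is no such $k$, the test does not accept, and we put $M=-\infty$ and $\rho(M)=0$. On $\{K=k\}$, the events $D$ and $A_k$ coincide. By (10),
$$\mathbb P(D)=\sum_k\mathbb E[w_{A_k}(S_k);K=k]\le2\,\mathbb E\rho(M)=2\int_0^1\mathbb P(\rho(M)>y)\,dy.$$
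Finally, $\mathbb P(\rho(M)>y)\le\sup\{\mathbb P(M\ge m):\rho(m)>y\}$, and $\mathbb P(M\ge m)\le Q(m,J)$. ∎

**Proof of Lemma 10.** (a) Let $R=\min(N,t)$ and $f(\mu)=\mathbb E_\mu R^2=t^2b_\mu(t)$. Differentiating $f(\mu)=\mathbb E_0[R^2e^{\mu S_R-\mu^2R/2}]$ gives $f'(\mu)=\mathbb E_\mu[R^2W_R]$.

The process $W_k^4-6kW_k^2+3k^2$ is a martingale. By optional stopping and Cauchy–Schwarz,
$$\mathbb E_\mu W_R^4\le6\,\mathbb E_\mu[RW_R^2]\le6\big(f(\mu)\,\mathbb E_\mu W_R^4\big)^{1/2},$$
so $\mathbb E_\mu W_R^4\le36f(\mu)$. Hölder's inequality and $R\le t$ now give
$$|f'(\mu)|\le(\mathbb E_\mu R^{8/3})^{3/4}(36f(\mu))^{1/4}\le\sqrt{6t}\,f(\mu).$$
Integrating $(\log f)'$ proves (a).

(b) The variable $V=\min(N/t,1)^2-\min(N/v,1)^2$ is nonnegative and depends only on the first $v$ observations. Let $g(x)=\mathbb E_{m-x}V$. The function
$$e^{vx^2/2}g(x)=\mathbb E_m\big[Ve^{-x(S_v-mv)}\big]$$
is log-convex by Hölder's inequality. Interpolating between $0$ and $p\Delta$ gives
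$$g(\Delta)\le g(0)^{1-1/p}\,g(p\Delta)^{1/p}\,e^{(p-1)v\Delta^2/2}.$$
Here $g(0)=\xi b_m(t)$, and $g(p\Delta)\le b_{m-p\Delta}(t)\le e^{ph}b_m(t)$ by (a). Substitute these into $b_{m-\Delta}(v)=b_{m-\Delta}(t)-g(\Delta)$, and apply (a) to the first term. ∎

**Proof of Lemma 11.** Let $t_j=4^{j-1}$ and $x_j=b_m(t_j)$. By (3), $x_j\ge y$ for $j\le J$. For $\ell\in\{1,4,16,\dots\}$, call $j\in\{0,\dots,J\}$ *$\ell$-slow* if
$$b_\mu(\ell t_j)\ge y/20\quad\text{for all }\mu\in B_j.$$

*Every index is $1$-slow.* For $j=0$ this holds because $N\ge1$. For $\mu\ge m$ it follows from the hypothesis and (3). In all remaining cases, $\Delta=m-\mu$ satisfies $\Delta^2t_j\le1$, and Lemma 10(a) gives
$$b_\mu(t_j)\ge e^{-\sqrt6}x_j\ge x_j/12.\tag{11}$$

*Few indices fail to be $\ell$-slow.* Let $\ell=4^i$ with $i\ge1$, and suppose that $0<j<J$ is not $\ell$-slow. By (3) and (11), $b_\mu(\ell t_j)\ge x_j/(12\ell^2)$ on $B_j$. Hence $x_j<\ell^2y$.

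We must also have $x_j-x_{j+i}>e^{-\ell-12}y$. Otherwise, apply Lemma 10(b) with $t=t_j$, $v=\ell t_j$ and $p=2$. Then $\xi\le e^{-\ell-12}$ and $v\Delta^2\le\ell$, so on $B_j$
$$b_\mu(\ell t_j)\ge x_j\big(e^{-\sqrt6}-e^{\sqrt6-6}\big)\ge y/20,$$
a contradiction. By (8), at most $i\ell^2e^{\ell+12}$ indices $0<j<J$ fail to be $\ell$-slow.

*The entropy bound.* For $0<j<J$, let $\ell_j$ be the largest $\ell$ for which $j$ is $\ell$-slow. It is finite because $b_\mu(v)\to0$ as $v\to\infty$. Put $\ell_0=\ell_J=1$.

An index $0<j<J$ with $\ell_j=\ell$ is not $4\ell$-slow. Since $\log_4(4\ell)\le\ell$, there are at most $16\ell^3e^{4\ell+12}$ such indices. Therefore
$$\sum_{j=0}^Je^{-20\ell_j}\le2e^{-20}+\sum_{\ell=1,4,16,\dots}16\ell^3e^{12-16\ell}<0.3<e^{-1}.$$
The weights $e^{1-20\ell_j}$ thus sum to less than one. Gibbs' inequality gives
$$\sum_{j:H_j>0}H_j\log\frac H{H_j}\le\sum_jH_j(20\ell_j-1),$$
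so $G(m,J)\le20\sum_jH_j\ell_j$. Finally, $u_\mu(y)\ge\ell_j4^{j-1}$ on $B_j$, and hence
$$\int u_\mu(y)\,d\pi(\mu)\ge\frac14\sum_jH_j\ell_j\ge\frac{G(m,J)}{80}.\qquad∎$$
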